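# Square-Root Bayesian Regret for Sequential Kriging Optimization

Claude

*Autonomous unpublished manuscript*

We consider maximizing an unknown function on a compact subset of $[0,1]^d$ from measurements with independent normal errors, when the function is drawn from a known Gaussian process prior. We analyze sequential kriging optimization (SKO), a standard benchmark for the knowledge-gradient policy. For the squared exponential prior, and for Matérn priors of smoothness $\nu>d$, we prove that after $N$ measurements SKO has expected cumulative regret $O(\sqrt N)$ and expected opportunity cost $O(1/\sqrt N)$. If its incumbent is allowed to be an unmeasured point, the same bounds hold for every $\nu>0$ in every fixed dimension. The bounds contain no logarithmic factors and are uniform over all discretizations. They are exact in order on the full cube with constant prior mean, when the prior is squared exponential or has $\nu>2$, and there no policy has regret of smaller order. On a fixed finite set with a nondegenerate normal prior, SKO attains the optimal order $1/N$ of opportunity cost.

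*Key words:* design of experiments; sequential decision analysis; Bayesian statistics; expected improvement

---

## 1. Introduction

Suppose that an experimenter must find a good setting for a system by trying settings one at a time. Each trial is noisy, and there are far more settings than trials. Progress is possible because similar settings are believed to perform similarly. Depending on the application, we may care about the setting finally chosen, about the settings tried along the way, or about both:

- In tuning a design by stochastic simulation, only the final design is built. The loss is its *opportunity cost*.
- In tuning a production line while it runs, every trial affects output. The loss is the *cumulative regret* of the trials.
- In a dose-finding study, both losses matter.

Frazier, Powell and Dayanik (2009) derived the knowledge-gradient (KG) policy for such problems under a correlated normal belief. They proved that it converges on a finite set of alternatives, and stressed that this result gives no rate. Their benchmark in noisy experiments was the SKO policy of Huang et al. (2006), which multiplies the expected improvement of Jones et al. (1998) by a heuristic factor that discourages replication. They also suggested that refining the mesh would do little harm to either policy. Two questions remain. How quickly can correlated beliefs let us learn, uniformly in the number of alternatives? Does a practical one-step rule learn that quickly?

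SKO performs well in numerical comparisons (Picheny et al., 2013), but we know of no convergence rate for it. For related rules, Bull (2011) gives noise-free rates, Ryzhov (2016) finds sampling ratios for independent alternatives, and Bect et al. (2019) prove consistency on continuous domains. J. Wang et al. (2025) bound the error of expected improvement under noise. S. Wang et al. (2026) obtain rates with logarithmic factors for a redesigned rule, when the function lies in a reproducing kernel Hilbert space.

The best attainable Bayesian regret has been studied through other policies. Bounds based on information gain (Srinivas et al., 2010; Russo and Van Roy, 2014; Vakili et al., 2021) give order $N^{(\nu+d)/(2\nu+d)}$ for Matérn priors, up to logarithms. This exponent approaches 1 for rough priors and in high dimension. For smooth priors in one dimension, Scarlett (2018) obtained $O(\sqrt{N\log N})$ and a lower bound of order $\sqrt N$. Iwazaki (2025) obtained $\sqrt N$ times logarithmic factors, with high probability, for squared exponential and sufficiently smooth Matérn priors. For the Wiener process, Z. Wang et al. (2022) obtained $O(\sqrt N\log N)$.

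In this article we show that expected regret $O(\sqrt N)$ is attainable under the squared exponential prior and under every Matérn prior, in every fixed dimension. As far as we know, this order was not previously established for any policy under these priors. SKO attains it without knowing the horizon. It does so in its original form when the prior is squared exponential or $\nu>d$, and in all cases if its incumbent is chosen from the whole domain.

The proof rests on two facts. First, SKO implicitly uses a confidence level that depends on a *ratio* of standard deviations, the device by which Lai (1987) and Audibert and Bubeck (2009) sharpen finite-armed bandit policies. Second, a Matérn sample path has only a bounded number of nearly optimal cells at its natural scale, in the sense of all moments. Counting such cells is standard for continuum-armed bandits (Bubeck et al., 2011), and Grill et al. (2018) bound the expected count for Brownian motion. Localizing the information gain near the maximum is also central to Iwazaki (2025).

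Section 2 gives the model. Section 3 defines the policy and states its rates, and Section 4 states the result on nearly optimal cells. The theorems are proved in the Supplement.

## 2. Model

The alternatives form a nonempty compact set $\mathcal X\subseteq[0,1]^d$, such as the cube itself or any mesh in it. Their values are $\theta=\mu_0+\xi$. Here $\mu_0$ is a known continuous function, and $\xi$ is a centered stationary Gaussian process on $\mathbb R^d$ with continuous paths and variance $\beta>0$. We consider two families of priors.

- **Squared exponential:** $\mathrm{Cov}(\xi(x),\xi(y))=\beta\exp\{-\sum_k\alpha_k(x_k-y_k)^2\}$, with every $\alpha_k>0$.
- **Matérn of smoothness $\nu>0$:** $\xi$ has a spectral density lying between two positive multiples of $(1+|\omega|^2)^{-\nu-d/2}$.

At time $n=0,1,\dots$ we choose $x_n\in\mathcal X$ and observe $\theta(x_n)+\varepsilon_{n+1}$. The errors are independent $\mathcal N(0,\lambda)$ variables, independent of $\theta$. The prior and $\lambda>0$ are known. Let $\mathcal F_n$ be generated by the first $n$ measurements and any independent randomization. A policy makes $x_n$ measurable with respect to $\mathcal F_n$. We write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on $\mathcal F_n$.

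Unless stated otherwise, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $d$, the covariance, $\lambda$, a bound on $|\mu_0|$, and the policy parameters $c_0,n_0$ below. They do not depend on time or on $\mathcal X$.

### 2.1. Updating equations

Given $\mathcal F_n$, the process $\theta$ is Gaussian, with the same conditional law as if the measured points had been fixed in advance. Let $\mu_n(x)$ and $s_n(x)$ be its mean and standard deviation. Then $\mu_n(x)$ is a martingale and $s_n(x)$ is nonincreasing in $n$. Moreover,

$$(\beta^{-1}+n/\lambda)^{-1}\le s_n(x)^2\le\beta. \tag{1}$$

For the lower bound, write $\xi(y)=\rho(y)\xi(x)+\xi'(y)$, where $|\rho|\le1$ and $\xi'$ is independent of $\xi(x)$. Even if $\xi'$ is revealed, each measurement adds at most $1/\lambda$ to the precision of $\xi(x)$.

### 2.2. Opportunity cost and regret

Let $\theta^*=\max_{\mathcal X}\theta$ and $\operatorname{gap}(x)=\theta^*-\theta(x)$. Let $\hat x_n$ maximize $\mu_n$, and put $\mu_n^*=\mu_n(\hat x_n)$ and $\Delta_n(x)=\mu_n^*-\mu_n(x)$. The expected opportunity cost and the expected cumulative regret are

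$$\mathrm{OC}_N=\mathbb E[\theta^*-\mu_N^*],\qquad R_N=\sum_{n<N}\mathbb E\operatorname{gap}(x_n).$$

Minimizing $\mathrm{OC}_N$ is the objective of Frazier et al. (2009). Since $\mu_n^*$ is a submartingale and $\mu_n(x_n)\le\mu_n^*$, every policy satisfies

$$N\cdot\mathrm{OC}_N\le R_N. \tag{2}$$

## 3. Sequential kriging optimization

Fix $c_0\ge0$ and an arbitrary initial design of $n_0\ge1$ measurements. At time $n\ge n_0$, SKO chooses an incumbent $x_n^{**}$ that maximizes $\mu_n-c_0s_n$ over a candidate set. We write $U_n$ for the maximum and put $T_n=\mu_n(x_n^{**})$, so that $U_n\le T_n\le\mu_n^*$. The policy then measures a point $x_n$ that maximizes

$$\mathrm{AEI}_n(x)=\mathbb E_n\big[(\theta(x)-T_n)^+\big]\left(1-\sqrt{\frac{\lambda}{\lambda+s_n(x)^2}}\right) \tag{3}$$

over $\mathcal X$. Ties may be broken by any measurable rule. In **original SKO** the candidate set is $\{x_0,\dots,x_{n-1}\}$. In **unrestricted SKO** it is $\mathcal X$.

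**Remark 1.** *Formula (3) is the criterion of Huang et al. (2006). Equation (17) of Frazier et al. (2009) has $\mu_{n+1}(x)$ in place of $\theta(x)$. That defines a different policy, to which our results do not apply.*

### 3.1. Properties of the measurement decision

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $f(z)=\varphi(z)+z\Phi(z)$. The expectation in (3) equals $s_n(x)f\big((\mu_n(x)-T_n)/s_n(x)\big)$. We have

$$\varphi(z+2)\le f(-z)\le e^{-z^2/2}\qquad(z\ge0). \tag{4}$$

The function $\psi(z)=z^{-3}f(-z)$ decreases from $\infty$ to $0$ on $(0,\infty)$. Define

$$\sigma_n=s_n(x_n)+(\mu_n(x_n)-T_n)^+,\qquad G_n=\mathbb E_n\theta^*-U_n,$$

$$\zeta_n=(\mu_n(x_n)-c_0s_n(x_n)-U_n)^+.$$

We may think of $\sigma_n$ as the accuracy at which the policy is currently working.

**Lemma 2.** *For $n\ge n_0$, both versions of SKO satisfy the following.*

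*(a) If $a>0$ and $a\ge\Delta_n(x)$, then $\psi(a/s_n(x))\le C_0(\sigma_n/a)^3$ for a constant $C_0$. In particular, $s_n(x)\le C(\Delta_n(x)+\sigma_n)$.*

*(b) $(T_n-\mu_n(x_n))^+\le C\sigma_n\sqrt{\log(2+n\sigma_n^2)}$.*

*(c) $\mu_n^*-U_n$ is at most $C\sigma_n$ for unrestricted SKO, and at most $Cn\sigma_n^3$ for original SKO.*

*(d) $G_n\ge0$, $\;\mathbb E_nG_{n+1}\le G_n-\zeta_n$, and $\sigma_n\le(1+c_0)s_n(x_n)+\zeta_n$.*

*Proof.* Since $s_n^2\le\beta$, the second factor in (3) lies between $cs_n(x)^2$ and $Cs_n(x)^2$. Hence, for every $x$,

$$\mathrm{AEI}_n(x)\le\mathrm{AEI}_n(x_n)\le C\sigma_n^3. \tag{5}$$

(a) Because $T_n\le\mu_n^*$, we have $\mathrm{AEI}_n(x)\ge cs_n(x)^3f(-a/s_n(x))=ca^3\psi(a/s_n(x))$. Now use (5). The second claim follows on taking $a=\Delta_n(x)+\sigma_n$.

(b) Suppose that $z=(T_n-\mu_n(x_n))/s_n(x_n)$ is positive. By (1) and (4),
$$cn^{-3/2}\le\mathrm{AEI}_n(x_n^{**})\le\mathrm{AEI}_n(x_n)\le C\sigma_n^3e^{-z^2/2},$$
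which bounds $z$ as required.

(c) For unrestricted SKO, $\mu_n^*-U_n\le c_0s_n(\hat x_n)\le C\sigma_n$ by (a). For original SKO, (5) at $x_n^{**}$ gives $T_n-U_n=c_0s_n(x_n^{**})\le C\sigma_n$. At $\hat x_n$, together with (1), it gives $(\mu_n^*-T_n)/n\le C\sigma_n^3$. Finally, $\sigma_n\le Cn\sigma_n^3$ by (1).

(d) Both $x_n^{**}$ and $x_n$ are candidates at time $n+1$. Means are martingales and standard deviations do not increase, so $\mathbb E_nU_{n+1}\ge U_n+\zeta_n$. The other claims follow from $U_n\le T_n\le\mathbb E_n\theta^*$. □

Part (a) shows what the heuristic factor does. The posterior probability that an alternative makes up a deficit $a$ is at most roughly $(\sigma_n/a)^3$. Without the factor the exponent would be 1, and the resulting bounds on the loss could not be summed over scales.

### 3.2. Optimality and convergence results

Our main result bounds both losses uniformly over the set of alternatives.

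**Theorem 3.** *Suppose that either*

1. *the policy is original SKO, and the prior is squared exponential or Matérn with $\nu>d$; or*
2. *the policy is unrestricted SKO, and the prior is squared exponential or Matérn with any $\nu>0$.*

*Then there is a constant $C$, independent of $\mathcal X$, such that for every $N\ge1$,*

$$R_N\le C\sqrt N\qquad\text{and}\qquad \mathrm{OC}_N\le C/\sqrt N.$$

For smooth priors on the cube these rates are exact. The proof adapts the translation argument of Scarlett (2018).

**Theorem 4.** *Let $\mathcal X=[0,1]^d$, let $\mu_0$ be constant, and let the prior be squared exponential or Matérn with $\nu>2$. For every policy and every $N\ge1$,*

$$\mathrm{OC}_N\cdot\max(R_N,\sqrt N)\ge c\qquad\text{and}\qquad R_N\ge c\sqrt N.$$

*Hence, when Theorem 3 also applies, SKO has $R_N=\Theta(\sqrt N)$ and $\mathrm{OC}_N=\Theta(1/\sqrt N)$.*

In these cases the regret of SKO is within a constant factor of the Bayes-optimal regret at all horizons simultaneously. A policy can have opportunity cost of smaller order only by having regret of larger order.

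On a fixed finite set, SKO is also order-optimal for opportunity cost. The order $1/N$ is familiar from Bayesian best-arm identification (Komiyama et al., 2024).

**Theorem 5.** *Let there be $M\ge2$ alternatives, with any multivariate normal prior whose covariance is positive definite. Both versions of SKO have $\mathrm{OC}_N\le C/N$, and every policy has $\mathrm{OC}_N\ge c/N$. Here the constants may depend on $M$ and on the prior.*

## 4. Nearly optimal alternatives

Given $\nu$ and $u>0$, a *$u$-cell* is a closed cube of the grid $h\mathbb Z^d$ that meets $\mathcal X$, where $h=\min(1,u^{1/\nu})$. On such a cube, a Matérn path differs from a polynomial by about $u$. Let $K(u)$ be the number of $u$-cells that meet $\{x\in\mathcal X:\operatorname{gap}(x)\le u\}$. For the squared exponential prior, $\nu$ is a parameter of the analysis that we are free to choose.

**Theorem 6.** *Let $m\ge1$ be an integer. Suppose that the prior is Matérn of smoothness $\nu$, or that it is squared exponential and $\nu\ge(m+2)d+1$. Then*

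$$\sup_{u>0}\mathbb E\,K(u)^m\le C,$$

*where $C$ depends only on $m$, $\nu$, $d$ and the covariance.*

Although there may be of order $u^{-d/\nu}$ cells, only a bounded number of them compete for the maximum. This explains why dimension and smoothness do not enter the exponent in Theorem 3.

The proof for Matérn priors adds a bump that lifts a nearly optimal cell into the top few. Comparisons of this kind, between a shifted process and the location of its maximum, appear in Molchan (1999). A single shift loses a factor of the form $\exp(C\sqrt{\log(1/u)})$. We avoid this loss through a recursion in which the bound at each tolerance is controlled by a small multiple of the bounds at larger tolerances.

**Remark 7.** *The proof of Theorem 3 uses the prior only through the bounds $c/n\le s_n^2\le C$, the moments of $\max|\theta|$, Theorem 6 and Lemma A.1. These hold with $\nu=1/2$ for a Wiener process on $[0,1]$ plus an independent standard normal constant. In Lemma A.1, take the value at one point of the cell as the polynomial. In Section B, use the norm $\|b\|^2=b(0)^2+\int_0^1(b')^2$. Since a policy can simulate the added constant, regret $O(\sqrt N)$ and opportunity cost $O(1/\sqrt N)$ are attainable for the Wiener process itself. This removes the logarithm from both upper bounds of Z. Wang et al. (2022).*

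## 5. Conclusion

In this article we showed that squared exponential and Matérn beliefs permit regret $O(\sqrt N)$ in every fixed dimension, however many alternatives there are. The augmented expected improvement criterion attains this bound, which is the best possible order for smooth stationary priors on the cube.

Several questions remain. For original SKO with $\nu\le d$, our argument does not exclude long periods in which the policy neglects a good unmeasured point whose value it already knows accurately. For $\nu\le2$ we have proved upper bounds only. Our constants may grow quickly with $d$, and we have assumed that the hyperparameters are known. The analysis uses the policy only through Lemma 2, so Theorem 3 extends to any other rule that satisfies those inequalities.

---

# Supplement

We use four standard facts about centered Gaussian processes (Bogachev, 1998; Adler and Taylor, 2007).

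- **Borell–TIS inequality.** If a separable process has bounded paths and standard deviations at most $s$, then its supremum exceeds its expected supremum by $ts$ with probability at most $e^{-t^2/2}$, for $t\ge0$.
- **Dudley's bound.** If a continuous process on the unit cube has variances at most 1 and increment variances at most $|x-y|^a$, with $a>0$, then the expected supremum of its absolute value is at most $C(a,d)$.
- **Splitting.** If $b\ne0$ lies in the reproducing kernel Hilbert space $\mathcal H$ of $\xi$, then $\xi=\xi'+Zb/\|b\|_{\mathcal H}$, with $Z$ standard normal and independent of $\xi'$.
- **Support.** The support of a centered Gaussian law on a separable Banach space is the closure of its reproducing kernel Hilbert space.

For a Matérn prior, $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm. For the squared exponential prior, $\mathcal H$ contains every polynomial multiplied by $\exp(-\sum_k\alpha_kx_k^2)$. In both cases, the restriction of $\mathcal H$ to any cube is dense in $C^2$.

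## A. Optimality and convergence results

Sections A.1–A.4 prove Theorem 3 from Theorem 6, which is proved independently in Section B. We first show that the posterior opportunity cost is of order $\sigma_n$. We then show that the policy can work at accuracy $\sigma$ for only about $\sigma^{-2}$ steps, and sum over scales.

We fix three parameters. For a Matérn prior, choose $\kappa>d/\nu$, with $\kappa<1$ in the case of original SKO. Put $\eta=1/(4+2\kappa)$. Choose an integer $m\ge2/\eta$ which, in the case of original SKO, also satisfies $1/m<2(1-\kappa)/3$. For the squared exponential prior, take $\kappa=1/2$, $\eta=1/5$, $m=10$ and $\nu=12d+1$. These values meet the same conditions, and Theorem 6 applies.

### A.1. Local structure of the posterior

Write $e_n=\theta-\mu_n$, and let $D$ be the dimension of the space of polynomials on $\mathbb R^d$ of degree at most $\lfloor\nu\rfloor$.

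**Lemma A.1.** *On each $u$-cell we can write $e_n=e'+e''$. Given $\mathcal F_n$, the pair $(e',e'')$ is centered Gaussian, $e'$ is a polynomial of degree at most $\lfloor\nu\rfloor$, and $\mathbb E_n\sup|e''|\le Cu$. This holds for every sequence of measured points.*

*Proof.* Under either prior, the spectral density is at most $C(1+|\omega|^2)^{-\nu-d/2}$. Let $h$ be the side of the cell. Split $\xi=\xi_{\rm lo}+\xi_{\rm hi}$ according to whether $|\omega|\le1/h$.

Let $q=\lfloor\nu\rfloor+1$. Since $q>\nu$, the derivatives of $\xi_{\rm lo}$ of order $q$ have variance at most $Ch^{2\nu-2q}$. Let $p$ be the Taylor polynomial of $\xi_{\rm lo}$ of degree $q-1$ at the center of the cell. On the cell, $\xi_{\rm lo}-p$ has standard deviation at most $Ch^\nu$, and its first derivatives have standard deviation at most $Ch^{\nu-1}$.

Put $a=\min(\nu,1)$. The process $\xi_{\rm hi}$ has variance at most $Ch^{2\nu}$. Using $1-\cos t\le2|t|^a$, its increments have variance at most $Ch^{2\nu}(|x-y|/h)^a$. After rescaling, Dudley's bound gives $\mathbb E\sup|\xi-p|\le Ch^\nu\le Cu$.

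Take $e'=p-\mathbb E_np$ and $e''=(\xi-p)-\mathbb E_n(\xi-p)$. For a fixed design, $\xi-p$ is the sum of $e''$ and an independent centered process. Jensen's inequality therefore gives $\mathbb E_n\sup|e''|\le\mathbb E\sup|\xi-p|$. An adaptive design has the same conditional laws. □

Lemma A.1 says that on a $u$-cell, and to accuracy $u$, the posterior is $D$-dimensional. In particular, $e''(x)$ has conditional standard deviation at most $Cu$.

### A.2. Posterior opportunity cost

Define

$$Y_n=\max_{x\in\mathcal X}\big[e_n(x)-\tfrac34\Delta_n(x)\big],\qquad L_n=\mathbb E_nY_n^+,\qquad W(v)=\sum_{j\ge0}2^{-j/4}K(2^jv).$$

Then for every $x$,

$$\theta(x)-\mu_n^*+\tfrac14\Delta_n(x)\le Y_n,\qquad\text{and so}\qquad \mathbb E_n\theta^*-\mu_n^*\le L_n. \tag{A.1}$$

Theorem 6 and Minkowski's inequality give $\mathbb E\,W(v)^m\le C$ for all $v>0$.

**Proposition A.2.** *For $v>0$ and $n\ge n_0$, we have $L_n\le Cv\,\mathbb E_nW(v)$ on the event $\{\sigma_n\le v\}$.*

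*Proof.* We argue conditionally on $\mathcal F_n$. Since $W\ge1$, we may assume $L_n\ge2v$. Choose $u=2^iv$, with $i\ge0$, such that $2u\le L_n<4u$. Put $a(x)=\Delta_n(x)+u$. For $w\in\{u,2u,4u,\dots\}$, let $S_w=\{x\in\mathcal X:w\le a(x)<2w\}$. Then

$$u\le\mathbb E_n(Y_n-u)^+\le\sum_w2w\,\mathbb E_n\sup_{S_w}\big(e_n/a-\tfrac34\big)^+. \tag{A.2}$$

Fix $w$, and define $z$ by $\psi(z)=C_0(v/w)^3$. Since $v\le w$, we have $z\ge c$. By Lemma 2(a), $e_n/a$ has standard deviation at most $1/z$ on $S_w$.

Consider the part of $S_w$ in one $(w/z)$-cell, and apply Lemma A.1. There $\mathbb E_n\sup|e''|/a\le C/z$, and hence $e'/a$ has standard deviation at most $C/z$. Because $e'/a$ is a linear function of $D$ independent standard normal variables, its expected supremum is at most $C\sqrt D/z$. Thus $\mathbb E_n\sup(e_n/a)\le C/z$ on this part of $S_w$. The Borell–TIS inequality gives

$$\mathbb E_n\sup\big(e_n/a-\tfrac34\big)^+\le\frac1z\int_{3z/4}^\infty e^{-((t-C)^+)^2/2}\,dt\le Ce^{-0.27z^2},$$

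where we used $0.27<9/32$.

We now count the cells. By (A.1), each $x\in S_w$ has $\mathbb E_n\operatorname{gap}(x)\le L_n+\Delta_n(x)\le6w$. Therefore $\mathbb P_n(\operatorname{gap}(x)\le16w)\ge1/2$, and $S_w$ meets at most $2\mathbb E_nK(16w)$ of the $16w$-cells. Consequently it is covered by $C(1+z)^{d/\nu}\mathbb E_nK(16w)$ of the $(w/z)$-cells.

By (4), $(1+z)^{d/\nu}e^{-0.27z^2}\le C\psi(z)^{1/2}\le C(v/w)^{3/2}$. Also $K(16w)\le2(w/v)^{1/4}W(v)$. Substituting in (A.2),

$$u\le C\,\mathbb E_nW(v)\sum_ww(v/w)^{5/4}\le Cv\,\mathbb E_nW(v).$$

Since $L_n<4u$, the result follows. □

### A.3. Counting measurements

Define

$$H_n=G_n+L_n+\sigma_n+(T_n-\mu_n(x_n))^+.$$

Since $U_n\le T_n$, we have $\mathbb E_n\operatorname{gap}(x_n)\le H_n$.

**Proposition A.3.** *Let $0<\sigma\le g$. For $n\ge n_0$, let $A_n\in\mathcal F_n$ be contained in $\{\sigma_n\ge\sigma,\ H_n\le g\}$, and let $A=\bigcup_nA_n$. Then*

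$$\sum_n\mathbb P(A_n)\le C\sigma^{-2}(g/\sigma)^\kappa\,\mathbb P(A)^{1-1/m}.$$

*Proof.* We first count the steps at which $\zeta_n\ge\sigma/2$. Let $\tau$ be the first $n$ at which $A_n$ occurs, and put $\Xi=2\max_{\mathcal X}|\theta|+(1+c_0)\sqrt\beta$. On $A$, both $G_\tau$ and $\sigma_\tau$ are at most $\mathbb E_\tau\Xi$, so $\sigma G_\tau\le\mathbb E_\tau\Xi^2$. By Lemma 2(d),

$$\sum_n\mathbb P(A_n,\ \zeta_n\ge\sigma/2)\le\frac2\sigma\,\mathbb E[G_\tau;A]\le\frac2{\sigma^2}\,\mathbb E[\Xi^2;A]. \tag{A.3}$$

On the remaining event $A_n'=A_n\cap\{\zeta_n<\sigma/2\}$, Lemma 2(d) gives $s_n(x_n)\ge\sigma/(2+2c_0)$. Put

$$V_n=\operatorname{gap}(x_n)+Y_n^++(\mu_n^*-\theta^*)^+.$$

The last term is at most $|e_n(\hat x_n)|$, and $s_n(\hat x_n)\le C\sigma_n$ by Lemma 2(a). Hence there is a constant $C_1\ge1$ such that $\mathbb E_nV_n\le C_1g/2$ on $A_n'$. Call step $n$ *successful* if $A_n'$ occurs and $V_n\le C_1g$. By Markov's inequality, $\sum_n\mathbb P(A_n')$ is at most twice the expected number of successful steps.

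We bound that number on each sample path. Let $n_1$ be the first successful step, and let $E=\{x\in\mathcal X:\operatorname{gap}(x)\le C_1g\}$. Every successful step measures a point of $E$. For $x\in E$, (A.1) gives

$$\tfrac14\Delta_{n_1}(x)\le Y_{n_1}+\mu_{n_1}^*-\theta^*+\operatorname{gap}(x)\le2C_1g.$$

Lemma 2(a) then shows that $s_{n_1}\le Cg$ throughout $E$.

Let $\epsilon\in(0,1)$ be a small constant. Suppose that $k\ge1$ successful steps measure points in one $\epsilon\sigma$-cell, and let $\Gamma$ be the posterior covariance matrix of these $k$ points at time $n_1$. Then $\det(I+\Gamma/\lambda)=\prod_i(1+\tilde s_i^2/\lambda)$. Here $\tilde s_i^2$ is the variance at the $i$th point, given the first $n_1$ measurements and noisy measurements of the earlier points in this list. This is an algebraic identity for the realized design. The policy had made all of those measurements when it chose the $i$th point, so $\tilde s_i\ge\sigma/(2+2c_0)$. Since also $\tilde s_i^2\le\beta$,

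$$\log\det(I+\Gamma/\lambda)\ge ck\sigma^2.$$

By Lemma A.1, $\Gamma\preceq2\Gamma'+2\Gamma''$, where $\Gamma'$ and $\Gamma''$ are the covariance matrices of $e'$ and $e''$. The first has rank at most $D$ and trace at most $Ckg^2$. The second has trace at most $Ck\epsilon^2\sigma^2$. For positive semidefinite matrices, $\log\det(I+P+Q)\le\log\det(I+P)+\operatorname{tr}Q$. Therefore

$$ck\sigma^2\le D\log(1+Ckg^2)+C\epsilon^2k\sigma^2.$$

Fix $\epsilon$ so that the last term is at most half of the left side. Then $t=k\sigma^2$ satisfies $t\le C\log(1+t)+C\log(2g/\sigma)$, which gives $k\le C\sigma^{-2}\log(2g/\sigma)$.

The set $E$ is covered by $C(g/\sigma)^{d/\nu}K(C_1g)$ such cells. As $\kappa>d/\nu$, the number of successful steps is at most $C\sigma^{-2}(g/\sigma)^\kappa K(C_1g)\mathbf 1_A$. We add (A.3) and apply Hölder's inequality, using Theorem 6 and $\mathbb E\,\Xi^{2m}\le C$. □

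The logarithm in this proof involves only the ratio $g/\sigma$, because the determinant is taken from a time at which all nearly optimal points are already known to accuracy $g$. This is why no factor of $\log N$ appears.

### A.4. Bound on regret

*Proof of Theorem 3.* Fix $N\ge n_0$ and put $B_N=\sqrt N\,\mathbb EG_N$. Let $y_0$ be a sufficiently large constant. For $y\in\{y_0,2y_0,4y_0,\dots\}$, set

$$g=y/\sqrt N,\qquad v=gy^{-\eta}.$$

We bound $\sum_{N\le n<2N}\mathbb P(g/2<H_n\le g)$ by dividing each of these events into three cases.

*Case 1: $\sigma_n\ge v$.* By Proposition A.3, the total probability is at most
$$Cv^{-2}(g/v)^\kappa=CNy^{-2+(2+\kappa)\eta}=CNy^{-3/2}.$$

*Case 2: $\sigma_n<v$ and $L_n>g/8$.* Proposition A.2 gives $\mathbb E_nW(v)\ge cy^\eta$. This has probability at most $Cy^{-m\eta}\le Cy^{-2}$, so the total is at most $CNy^{-2}$.

*Case 3: $\sigma_n<v$ and $L_n\le g/8$.* By Lemma 2(b) and the choice of $y_0$,

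$$\sigma_n+(T_n-\mu_n(x_n))^+\le Cv\sqrt{\log(2+2y^2)}\le g/8.$$

Hence $G_n>g/4$, and (A.1) gives $\mu_n^*-U_n\ge G_n-L_n>g/8$. For unrestricted SKO, this contradicts Lemma 2(c) when $y_0$ is large, so the case is empty.

For original SKO, Lemma 2(c) gives $\sigma_n\ge\sigma:=cy^{1/3}/\sqrt N$, where we may take $c\le1$. Since $G_n$ is a nonnegative supermartingale,

$$\mathbb P\Big(\sup_{n\ge N}G_n>g/4\Big)\le4B_N/y.$$

By Proposition A.3, the total probability of this case is at most

$$CNy^{-2(1-\kappa)/3}(B_N/y)^{1-1/m}=CNB_N^{1-1/m}y^{-1-\delta},$$

where $\delta=2(1-\kappa)/3-1/m>0$.

We now multiply these bounds by $g$ and sum over $y$. Values of $H_n$ below $y_0/\sqrt N$ contribute at most $y_0\sqrt N$. Thus

$$\sum_{N\le n<2N}\mathbb EH_n\le C\sqrt N\,\big(1+B_N^{1-1/m}\big). \tag{A.4}$$

Because $\mathbb EG_n$ is nonincreasing, the left side is at least $N\,\mathbb EG_{2N}$. Hence $B_{2N}\le C(1+B_N^{1-1/m})$. This recursion is sublinear and $B_{n_0}\le\sqrt{n_0}\,\mathbb E\,\Xi$, so $B_N$ is bounded along $N=2^jn_0$.

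Summing (A.4) along this sequence, and adding at most $n_0\mathbb E\,\Xi$ for the initial design, gives $R_N\le C\sqrt N$ for all $N$. The bound on $\mathrm{OC}_N$ follows from (2). □

### A.5. Lower bound

*Proof of Theorem 4.* The process $\theta$ is stationary on $\mathbb R^d$ and has $C^2$ paths. Let $\Omega_0$ be the event that $-3I\preceq\nabla^2\theta\preceq-I$ on $[-1,2]^d$, and that the maximizer $x^*$ on this larger cube is within distance $1/4$ of the center $x^\circ$ of $\mathcal X$. This event contains a $C^2$ neighborhood of $-|x-x^\circ|^2$. By the support theorem, $p_0=\mathbb P(\Omega_0)>0$.

Fix a policy, and let $R(\theta)$ be its conditional expected regret given $\theta$. By Markov's inequality, the event $\Omega_1=\Omega_0\cap\{R(\theta)\le2R_N/p_0\}$ has probability at least $p_0/2$.

For $0<t\le1/4$, let $\theta^t$ be $\theta$ translated by $t$ in the first coordinate, and let $\operatorname{gap}^t$ be its gap function on $\mathcal X$. On $\Omega_0$, the maximizers of $\theta$ and $\theta^t$ both lie in $\mathcal X$ and are at distance $t$. The Hessian bounds give, for every $x\in\mathcal X$,

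$$\operatorname{gap}(x)+\operatorname{gap}^t(x)\ge t^2/4,$$

$$(\theta(x)-\theta^t(x))^2\le9t^2(|x-x^*|+t)^2\le36t^2\operatorname{gap}(x)+18t^4.$$

Consider the laws of the data when the truth is $\theta$ and when it is $\theta^t$. By the chain rule, their Kullback–Leibler divergence is

$$\frac1{2\lambda}\,\mathbb E\Big[\sum_{n<N}(\theta(x_n)-\theta^t(x_n))^2\,\Big|\,\theta\Big].$$

On $\Omega_1$ this is at most $C(t^2R_N+Nt^4)$. Choose $t^2=c/\max(R_N,\sqrt N)$, with $c$ so small that $t\le1/4$ and the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

It follows that on $\Omega_1$ the expected gaps of $\hat x_N$ under the two truths sum to at least $t^2/8$. Since $\theta^t$ has the same law as $\theta$, averaging gives $2\,\mathrm{OC}_N\ge p_0t^2/16$. This is the first claim. If $R_N\le\sqrt N$, it gives $\mathrm{OC}_N\ge c/\sqrt N$, and (2) yields the second claim. □

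### A.6. Finitely many alternatives

*Proof of Theorem 5.* Parts (a) and (d) of Lemma 2 require only bounded, positive posterior variances, so they apply here. We may assume that $N$ is large. Let $\tau$ be the first time $n\ge n_0$ at which $x_n$ has already been measured at least $N/(2M)$ times. By the pigeonhole principle, $\tau<N$. We have $s_\tau(x_\tau)^2\le2M\lambda/N$, and $\zeta_\tau=0$ because $x_\tau$ is a candidate. Thus $\sigma_\tau\le\sigma:=C/\sqrt N$.

Write $\hat x=\hat x_\tau$. Since $\mu_n^*$ is a submartingale,

$$\mathrm{OC}_N\le\mathbb E\sum_{x\ne\hat x}(\theta(x)-\theta(\hat x))^+.$$

For $x\ne\hat x$, put $a=\Delta_\tau(x)+\sigma$ and $z=a/s_\tau(x)$. Lemma 2(a) gives $z\ge c$ and $s_\tau(\hat x)\le C\sigma$. We split

$$\theta(x)-\theta(\hat x)=\big(e_\tau(x)-0.95a\big)+\big(\sigma-e_\tau(\hat x)-0.05a\big).$$

The positive part of the first term has conditional mean
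$$az^{-1}f(-0.95z)\le Ca\,\psi(z)^{5/6}\le Ca(\sigma/a)^{5/2},$$
by (4), the inequality $0.95^2>5/6$, and Lemma 2(a). The positive part of the second term is at most $Ca^{-3/2}|\sigma-e_\tau(\hat x)|^{5/2}$, so its conditional mean obeys the same bound.

We also have $\mathbb E_\tau|\theta(x)-\theta(\hat x)|\le Ca$. Hence the probability that some $x\ne\hat x$ has $a\in[w,2w)$ is at most twice the prior probability that two coordinates of $\theta$ lie within $Cw$ of each other. By nondegeneracy, this is $O(w)$. Summing over $w=2^j\sigma$, $j\ge0$, gives

$$\mathrm{OC}_N\le C\sum_ww^2(\sigma/w)^{5/2}\le C\sigma^2\le C/N.$$

For the lower bound, note that any policy can be simulated from $N$ observations of every alternative. Given all these observations, $\theta(1)-\theta(2)$ has standard deviation at least $c/\sqrt N$. The posterior mean vector is normal, and its density is bounded below on bounded sets, uniformly in $N\ge1$. So with probability at least $c/\sqrt N$, alternatives 1 and 2 have the two largest posterior means and these differ by at most $1/\sqrt N$. On this event the conditional opportunity cost is at least $c/\sqrt N$. □

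## B. Counting nearly optimal cells

We now prove Theorem 6. For $u\ge1$ there are at most $3^d$ cells, so fix $u=h^\nu<1$. For each $u$-cell $Q$, let $M_Q=\max_{Q\cap\mathcal X}\theta$. Constants in this section may depend on $m$, but not on $\mu_0$, $\mathcal X$ or $u$.

### B.1. Matérn priors

We begin with an inequality for a random variable that has an independent normal component.

**Lemma B.1.** *Let $V=V'+\epsilon Z$, where $\epsilon>0$ and $Z$ is standard normal and independent of $V'\in[-\infty,\infty)$. For every integer $J\ge1$,*

$$\mathbb P(V\le1)\le\frac{\mathbb P(V<0)}{\Phi(-J/\epsilon)}+2\sum_{j\ge J}\Phi\Big(-\frac{j-1}\epsilon\Big)\mathbb P(V\le j+1).$$

*Proof.* Condition on $V'$. If $V'\le J$, the first term on the right is at least 1. If $j<V'\le j+1$ with $j\ge J$, then the left side is at most $\Phi(-(j-1)/\epsilon)$, while $V\le j+1$ has probability at least $1/2$. □

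*Proof of Theorem 6 for Matérn priors.* For an integer $k\ge1$ and a real number $t\ge1$, call a cell $Q$ *$(k,t)$-high* if fewer than $k$ cells $Q'$ satisfy $M_{Q'}>M_Q+tu$. The number of $(1,1)$-high cells is $K(u)$. Let $F(k,t)$ be the $m$th moment of the number of $(k,t)$-high cells, and define

$$\Lambda=\sup_{k,t}\frac{F(k,t)}{(k+t^{d/\nu})^m}.$$

This is finite because there are finitely many cells. It is enough to show that $\Lambda\le C$.

Fix $k$ and $t$, and put $r=ht^{1/\nu}$. If $r>1$, there are at most $3^dt^{d/\nu}$ cells altogether, so the ratio above is at most $3^{dm}$. Assume therefore that $r\le1$.

Fix a smooth function $\chi$ that equals 1 on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. For an ordered $m$-tuple of cells $S=(Q_1,\dots,Q_m)$, with repetitions allowed and with centers $o_1,\dots,o_m$, define

$$b_S(x)=r^\nu\Big[1-\prod_{i=1}^m\Big(1-\chi\Big(\frac{x-o_i}r\Big)\Big)\Big].$$

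This function equals $tu$ on each $Q_i$. It vanishes identically on all but at most $k_0=\lceil6^dm\,t^{d/\nu}\rceil$ cells. We call the cells on which it vanishes *far*.

As a function of $x/r$, the bracket has uniformly bounded derivatives of each order and support of bounded volume. Its $H^{\nu+d/2}$ norm is therefore bounded. Dilation by $r\le1$ multiplies this norm by at most $r^{-\nu}$. Hence $\|b_S\|_{\mathcal H}\le1/\epsilon$ for a constant $\epsilon>0$.

Define

$$V_S=\frac{(k\text{th largest }M_Q\text{ among far cells})-\min_iM_{Q_i}}{tu},$$

with $V_S=-\infty$ if there are fewer than $k$ far cells. Adding $zb_S$ to $\theta$ decreases $V_S$ by exactly $z$. By splitting, $V_S$ has an independent normal component with standard deviation at least $\epsilon$, so Lemma B.1 applies to it.

Three deterministic observations relate $V_S$ to high cells.

1. If every $Q_i$ is $(k,t)$-high, then $V_S\le1$.
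2. If $V_S\le j+1$, then every $Q_i$ is $(k+k_0,(j+1)t)$-high. Indeed, at most $k-1$ far cells and $k_0$ other cells have maxima above $M_{Q_i}+(j+1)tu$.
3. At most $(k+k_0)^m$ tuples have $V_S<0$. For each member $Q_i$ of such a tuple, fewer than $k+k_0$ cells satisfy $M_Q\ge M_{Q_i}$. Fewer than $k+k_0$ cells can have this property, as we see by considering the lowest of them.

Summing Lemma B.1 over all tuples now gives

$$F(k,t)\le\frac{(k+k_0)^m}{\Phi(-J/\epsilon)}+2\sum_{j\ge J}\Phi\Big(-\frac{j-1}\epsilon\Big)F\big(k+k_0,(j+1)t\big).$$

By the definitions of $\Lambda$ and $k_0$,

$$\frac{F(k,t)}{(k+t^{d/\nu})^m}\le\frac C{\Phi(-J/\epsilon)}+C\Lambda\sum_{j\ge J}(j+1)^{md/\nu}\,\Phi\Big(-\frac{j-1}\epsilon\Big),$$

where $C$ does not depend on $J$. Choose the constant $J$ so that the coefficient of $\Lambda$ is at most $1/2$. Taking the supremum over $k$ and $t$ gives $\Lambda\le C+\Lambda/2$, and so $\Lambda\le2C$. □

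### B.2. The squared exponential prior

This prior admits no compactly supported bumps, so we perturb it by nearly linear functions.

*Proof of Theorem 6 for the squared exponential prior.* By density, choose $l_1,\dots,l_d\in\mathcal H$ such that, on $[0,1]^d$, the gradient of $l_i$ is within $1/6$ of the $i$th unit vector in the $\ell^1$ norm.

Let $Q$ and $Q'$ be disjoint cells. Let $i$ be a coordinate in which their centers differ most, and suppose that the center of $Q$ is larger in this coordinate by $jh$, where $j\ge2$. For $x\in Q\cap\mathcal X$ and $x'\in Q'\cap\mathcal X$,

$$l_i(x)-l_i(x')\ge(j-1)h-\tfrac16(j+1)h\ge h/2.$$

Split $\xi=\xi'+Zl_i/\|l_i\|_{\mathcal H}$. Given $\xi'$, the difference $M_Q-M_{Q'}$ increases in $Z$ at rate at least $ch$. Hence

$$\mathbb P\big(|M_Q-M_{Q'}|\le u\big)\le Cu/h=Ch^{\nu-1}.$$

There are at most $Ch^{-d}$ cells. If no disjoint pair has $|M_Q-M_{Q'}|\le u$, then all nearly optimal cells touch one another and $K(u)\le2^d$. A union bound over pairs gives

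$$\mathbb E\,K(u)^m\le2^{dm}+Ch^{-dm}\,h^{-2d}\,h^{\nu-1},$$

which is bounded because $\nu\ge(m+2)d+1$. □
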